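# Bayes oracle and the price of monotonicity in multiple testing under sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multiple testing rule is monotone if lowering a p-value never cancels a rejection. The Bonferroni correction, the Benjamini–Hochberg procedure (BH) and the usual step-up and step-down rules have this property. We determine how closely monotone rules can approach the Bayes oracle for independent tests and additive losses. For any family of two-groups models with uniform null and concave alternative p-value distributions, we characterize their minimax excess risk by a one-sided two-point modulus, up to logarithmic factors in its argument. We then apply the result with a fixed ratio of losses. In the polynomially sparse normal scale mixture on the verge of detectability, we find the exact minimax exponent of monotone rules. It is always worse than that of unrestricted rules. For strong signals in the same mixture, we show that every monotone rule shares the dependence of BH on the signal magnitude. Over all concave alternatives, when the expected number of signals among $m$ tests is $o(m)$ and much larger than $\log^2m$, the minimax excess risk of monotone rules is asymptotically one quarter of the risk of rejecting nothing.

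## 1. Introduction

When many hypotheses are tested and the losses for the two types of errors add up, the natural benchmark is the Bayes oracle, which knows the distribution of the data. Bogdan, Chakrabarti and Ghosh [4] compared popular multiple testing rules with this oracle in a normal scale mixture with a small proportion $p$ of signals of magnitude $u$. They gave conditions under which the Benjamini–Hochberg procedure (BH, [2]) is asymptotically optimal. The level they propose is proportional to $1/(\delta\sqrt u)$, where $\delta$ is the ratio of losses. Thus BH adapts to the sparsity, but it needs information about the magnitude. We ask whether this limitation can be removed by other critical values, or by any procedure of a similar kind.

The journal version [3] extended the optimality of BH to $p\propto1/m$, where $m$ is the number of tests. It concentrated on the verge of detectability, where the power of the oracle stays away from 0 and 1. In this regime Neuvial and Roquain [14] bounded the relative excess risk of suitably tuned BH by $O(1/\log m)$ under polynomial sparsity. Related results concern the horseshoe prior [5], the Gavrilov–Benjamini–Sarkar procedure [9] and the frequentist minimax risk [1]. For a fixed, sufficiently regular two-groups model, Soloff, Xiang and Fithian [17] showed that their support line procedure has excess risk of order $m^{-2/3}$ per test. They also illustrated that no single level of BH suits all signal strengths.

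In this paper we study the class of *monotone* rules, for which stronger evidence against one hypothesis never cancels a rejection. It is known that this requirement can conflict with optimality. Rosset et al. [16] found nonmonotone optimal procedures for three hypotheses. Mostow, Ignatiadis and Xiang [13] observed that the support line procedure is not monotone, because its target threshold can decrease as the signal grows. This observation is the closest precursor of our lower bounds. Other optimality questions under monotonicity restrictions, for familywise error control and closed testing, are treated in [10] and [11].

Our general result, Theorem 1, concerns an arbitrary family of independent two-groups models with concave alternatives. It shows that the minimax excess risk of monotone rules is determined by pairs of models which are nearly stochastically ordered. We then obtain three results for a fixed ratio of losses.

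First, consider the scale mixture with $p=m^{-\beta}$ and $1+u=2\log(1/p)/z^2$, where $(\beta,z)$ ranges over a nondegenerate rectangle $[\beta_0,\beta_1]\times[z_0,z_1]\subset(0,1)\times(0,\infty)$. The minimax relative excess risk of monotone rules is $m^{-\gamma(\beta_1,z_0)+o(1)}$, where
$$
\gamma(\beta,z)=\begin{cases}0,& z\le1,\\ \big(1-2\beta+\beta k(z)^2\big)_+,& z>1,\end{cases}\tag{1.1}
$$
and $k=k(z)\in(0,1)$ solves $kz\,\phi(kz)/(1-\Phi(kz))=z^2-1$. Without monotonicity the exponent is $1-\beta_1$, which is strictly larger.

Second, let $p\to0$ with $mp$ bounded away from zero, and consider two detectable magnitudes $u\le\bar u$. A monotone rule whose risk is within a constant factor of the oracle at $\bar u$ cannot do asymptotically better at $u$ than BH tuned to $\bar u$. So the dependence on the magnitude found in [4] is shared by the whole class.

Third, let the alternative be an arbitrary concave distribution, with $p\to0$ and $mp/\log^2m\to\infty$. Measure the excess risk as a fraction of the risk of rejecting nothing. Its minimax value tends to $1/4$ for monotone rules and to 0 for unrestricted rules. For BH at any deterministic level the worst case is asymptotically at least $1/2$.

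The description of minimax risks by a modulus goes back to Donoho and Liu [8]. Our upper bound optimizes over a one-sided confidence band, as in [6] and [12], and the band is a variance-stabilized relative of higher criticism [7]. Lemma 2 is an analogue, for stochastic order, of the fact that threshold tests preserve Hellinger distance up to a logarithm [15].

Section 2 introduces the model and monotone rules. Section 3 proves the general theorem. Sections 4, 5 and 6 treat the verge of detectability, strong signals and nonparametric alternatives. Section 7 discusses the scope of the results.

## 2. Statistical model

We observe independent p-values $P_1,\dots,P_m$. Independently for each $i$, the null hypothesis $H_{0i}$ is false with probability $p\in(0,1)$. Under the null $P_i$ is uniform. Under the alternative it has a continuous concave distribution function $G$ on $[0,1]$ with $G(0)=0$. We write $\theta=(p,G)$ and
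$$
F_\theta(t)=(1-p)t+pG(t).
$$
Each type I error costs $\delta_0$, each type II error costs $\delta_A$, and $\delta=\delta_0/\delta_A$. The expected total loss of a rule is denoted by $R(\theta)$. Rejecting all $P_i\le t$ has risk $m\delta_Ar_\theta(t)$, where
$$
r_\theta(t)=\delta(1-p)t+p(1-G(t)).
$$
This function is convex. The Bayes oracle uses a minimizer $t_\theta$ and has risk $R_{opt}(\theta)=m\delta_Ar_\theta(t_\theta)$.

Our main example is the model of [4], with the null variance set to one:
$$
X_i\sim(1-p)N(0,1)+pN(0,s^2),\qquad s^2=1+u.\tag{2.2}
$$
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $Q=2(1-\Phi)$ and $B=1-Q$ on $[0,\infty)$. Then $P_i=Q(|X_i|)$ and $G(Q(x))=Q(x/s)$. The function $G$ is concave because the likelihood ratio $\Lambda(x)=\phi(x/s)/(s\phi(x))$ increases in $x\ge0$.

With $f=(1-p)/p$ and $v=uf^2\delta^2$, the asymptotic scheme of [4] is, up to passing to subsequences,

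(A): $u\to\infty$, $v\to\infty$, and $(\log v)/u$ is bounded.

Theorem 1 of [4] states that under (A)
$$
R_{opt}=(1+o(1))\,mp\delta_A\,B\Big(\sqrt{(\log v)/u}\Big).\tag{2.3}
$$
A rule is asymptotically optimal if $R/R_{opt}\to1$.

A possibly randomized rule is given by the probabilities $\psi_i(P_1,\dots,P_m)$ of rejecting $H_{0i}$.

**Definition.** A rule is *monotone* if every $\psi_i$ is nonincreasing in every p-value.

All step-up and step-down procedures with fixed nondecreasing critical values are monotone. So is the plug-in oracle in (2.2) with a fixed $u$ and an estimate of $p$ that is nondecreasing in each $|X_j|$. We require neither symmetry nor control of an error rate.

Write $P_{-i}$ for the p-values other than $P_i$. Let $\tau_i=\tau_i(P_{-i})$ be the integral of $\psi_i$ over its $i$-th argument. For a monotone rule, $\tau_i$ is nonincreasing in each coordinate.

**Lemma 1** *Every rule satisfies $R(\theta)\ge\delta_A\sum_iE_\theta\, r_\theta(\tau_i)$. Equality holds for a rule which rejects $H_{0i}$ exactly when $P_i\le\tau_i(P_{-i})$.*

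**Proof.** The vector $P_{-i}$ is independent of $P_i$ and of the truth of $H_{0i}$. Given $P_{-i}$, the $i$-th test has size $\tau_i$. By the Neyman–Pearson lemma its power is at most $G(\tau_i)$, with equality for the threshold test. □

## 3. Bayes oracle and the minimax risk of monotone rules

Let $\Theta$ be any family of models, and let $W$ be a normalizing function on $\Theta$ with $\inf W>0$. Put
$$
\ell_\theta(t)=\frac{r_\theta(t)-r_\theta(t_\theta)}{W(\theta)},\qquad
\mathcal E(\theta)=\frac{R(\theta)-R_{opt}(\theta)}{m\delta_AW(\theta)}.
$$
The choice $W(\theta)=r_\theta(t_\theta)$ gives $\mathcal E=R/R_{opt}-1$. We denote by $M_{mon}$ and $M_{all}$ the infimum of $\sup_\Theta\mathcal E$ over monotone rules and over all rules, respectively.

Let $A(y)=\arcsin\sqrt y$. For distribution functions on $[0,1]$ define
$$
d(F,F')=\sup_t\big(A(F(t))-A(F'(t))\big)_+,
$$
and write $d(\theta,\theta')=d(F_\theta,F_{\theta'})$. This quantity satisfies the triangle inequality but is not symmetric. It vanishes exactly when the p-values are stochastically smaller under $\theta'$. The cost of having to be at least as liberal under $\theta'$ as under $\theta$ is
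$$
\rho(\theta,\theta')=\min_{0\le t\le t'\le1}\max\{\ell_\theta(t),\ell_{\theta'}(t')\}.
$$
It is zero if $t_\theta\le t_{\theta'}$.

**Definition.** The *one-sided modulus* of $\Theta$ is
$$
\omega(\epsilon)=\sup\{\rho(\theta,\theta'):\ \theta,\theta'\in\Theta,\ d(\theta,\theta')\le\epsilon\}.
$$
The two-sided modulus $\omega_2(\epsilon)$ is defined with the additional constraint $d(\theta',\theta)\le\epsilon$.

We need two lemmas. The first turns a small value of $d$ into an ordering of whole samples.

**Lemma 2** *Suppose that $d(\theta,\theta')\le\epsilon$, where $0<\epsilon\le1/2$. Samples $P$ and $P'$ of size $m$ from $F_\theta$ and $F_{\theta'}$ can be coupled so that*
$$
\Pr(P'_j\le P_j\text{ for all }j)\ge1-2\epsilon\sqrt{m\log(2/\epsilon)}.
$$

**Proof.** Put $\Gamma(y)=\sin^2(\min\{A(y)+\epsilon,\pi/2\})$ and $\tilde F=\Gamma\circ F_{\theta'}$. This is a distribution function on $[0,1]$ with an atom at zero, and $\tilde F\ge F_\theta$. Hence a sample $\tilde P$ from $\tilde F$ can be coupled with $P$ so that $\tilde P_j\le P_j$ for all $j$.

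We compare $\tilde F$ and $F_{\theta'}$ in the coordinate $x=A(F_{\theta'}(t))$. The second law has density $\sin2x$ on $(0,\pi/2)$. The first has an atom $\sin^2\epsilon$ at zero and density $\sin(2x+2\epsilon)$ on $(0,\pi/2-\epsilon)$. Their squared Hellinger distance is therefore
$$
H^2=2\sin^2\epsilon+\int_0^{\pi/2-\epsilon}\Big(\sqrt{\sin(2x+2\epsilon)}-\sqrt{\sin2x}\Big)^2dx.
$$
Since $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$, the integrand is at most $2\sin^2\epsilon/(\cos\epsilon\,\sin(2x+\epsilon))$. Consequently
$$
H^2\le2\epsilon^2+\frac{2\epsilon^2}{\cos\epsilon}\log\cot\frac\epsilon2\le4\epsilon^2\log\frac2\epsilon.
$$
The total variation distance between the laws of $\tilde P$ and $P'$ is at most $\sqrt{mH^2}$. A maximal coupling of these two samples completes the proof. □

**Lemma 3** *Let $\hat F$ be the empirical distribution function of $m-1$ observations from $F_\theta$. For $m$ larger than an absolute constant,*
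$$
\Pr\Big(\sup_t|A(\hat F(t))-A(F_\theta(t))|>\frac{\log m}{\sqrt m}\Big)\le e^{-(\log m)^2/2}.
$$

**Proof.** By Jensen's inequality, the Kullback–Leibler divergence between Bernoulli laws with parameters $a$ and $b$ is at least
$$
-2\log\Big(\sqrt{ab}+\sqrt{(1-a)(1-b)}\Big)=-2\log\cos(A(a)-A(b))\ge(A(a)-A(b))^2.
$$
By Chernoff's bound, the deviation at a fixed $t$ exceeds $y$ with probability at most $2e^{-(m-1)y^2}$. Apply this at the points where $A(F_\theta(t))=j\pi/(2m)$, $j=1,\dots,m-1$, with $y=(\log m)/\sqrt m-\pi/(2m)$. The deviation vanishes at $t=0$ and $t=1$. Between grid points monotonicity adds at most $\pi/(2m)$. The union bound is $2me^{-(m-1)y^2}$, and $(m-1)y^2\sim\log^2m$. □

**Theorem 1** *There is an absolute constant $m_0$ such that for all $m\ge m_0$, all $\delta>0$ and every $\Theta$ and $W$,*
$$
\Big(1-\frac2{\sqrt{\log m}}\Big)\,\omega\Big(\frac1{\sqrt m\log m}\Big)\ \le\ M_{mon}\ \le\ \omega\Big(\frac{2\log m}{\sqrt m}\Big)+\frac{(1+\delta)e^{-(\log m)^2/2}}{\inf W}.\tag{3.4}
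$$
*The upper bound holds for $M_{all}$ with $\omega_2$ in place of $\omega$.*

**Proof.** We begin with the lower bound. Take a monotone rule and a pair with $d(\theta,\theta')\le1/(\sqrt m\log m)$. By Lemma 2 the samples can be ordered on an event $\Omega$ of probability at least $1-2/\sqrt{\log m}$. Put
$$
t=\frac1m\sum_iE[\tau_i(P_{-i})\mid\Omega],\qquad t'=\frac1m\sum_iE[\tau_i(P'_{-i})\mid\Omega].
$$
Monotonicity gives $t\le t'$. The functions $\ell_\theta$ and $\ell_{\theta'}$ are nonnegative and convex. So Lemma 1 and Jensen's inequality give $\mathcal E(\theta)\ge\Pr(\Omega)\ell_\theta(t)$ and $\mathcal E(\theta')\ge\Pr(\Omega)\ell_{\theta'}(t')$. Hence
$$
\max\{\mathcal E(\theta),\mathcal E(\theta')\}\ge\Pr(\Omega)\,\rho(\theta,\theta'),\tag{3.5}
$$
which proves the lower bound.

For the upper bound put $\epsilon=(\log m)/\sqrt m$ and $w=\omega(2\epsilon)$. The set $\{t:\ell_\theta(t)\le w\}$ is a nonempty interval $[t^-_\theta,t^+_\theta]$. Let $\hat F_i$ be the empirical distribution function of $P_{-i}$. We reject $H_{0i}$ when
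$$
P_i\le T_i=\sup\{t^-_\theta:\ \theta\in\Theta,\ d(F_\theta,\hat F_i)\le\epsilon\},\tag{3.6}
$$
where $\sup\emptyset=0$. Lowering a p-value can only increase $\hat F_i$ and enlarge the set in (3.6). Thus the rule is monotone, and in particular Lebesgue measurable.

Let $\theta'$ be the true model, and suppose that $\hat F_i$ lies in the band of Lemma 3. Then $\theta'$ belongs to the set in (3.6), so $T_i\ge t^-_{\theta'}$. Every $\theta$ in this set satisfies $d(\theta,\theta')\le2\epsilon$, and therefore $\rho(\theta,\theta')\le w$. By the definition of $\rho$, this implies $t^-_\theta\le t^+_{\theta'}$. It follows that $T_i\in[t^-_{\theta'},t^+_{\theta'}]$, so $\ell_{\theta'}(T_i)\le w$. Outside the band we use $\ell_{\theta'}\le(1+\delta)/W(\theta')$. The equality in Lemma 1 now gives the upper bound.

For $M_{all}$, take $w=\omega_2(2\epsilon)$ and add the constraint $d(\hat F_i,F_\theta)\le\epsilon$ to (3.6). The rule need no longer be monotone, but the calculation of its risk is unchanged. □

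**Remark 1.** Inequality (3.5) holds for every rule, monotone or not, if the two samples are equal on $\Omega$.

**Remark 2.** No convexity, smoothness or entropy condition is imposed on $\Theta$. Two-point lower bounds need not be attainable in general estimation problems. For monotone rules they are attainable in every family, to the accuracy in (3.4).

From now on $\delta$ is fixed. The letter $K$ denotes positive constants which do not depend on $m$, and $x\asymp y$ means $K^{-1}\le x/y\le K$.

## 4. Signals on the verge of detectability

In the model (2.2) write
$$
p=m^{-\beta},\qquad L=2\log(1/p),\qquad s^2=L/z^2.
$$
Then $(\log v)/u\to z^2$, and the power of the oracle tends to $Q(z)$. Fix $0<\beta_0<\beta_1<1$ and $0<z_0<z_1<\infty$. In this section $\Theta$ consists of the models with $(\beta,z)\in[\beta_0,\beta_1]\times[z_0,z_1]$, and $\mathcal E=R/R_{opt}-1$.

Let $\lambda=\phi/(1-\Phi)$ and $J(x)=x\lambda(x)$. We use the standard facts $\lambda(x)>x$, $0<\lambda'<1$ and $\lambda(x)/x\to1$ as $x\to\infty$. The function $J$ increases strictly from $J(0)=0$, and $J(z)>z^2$. For $z>1$, the number $k(z)$ in (1.1) is therefore the unique solution of
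$$
J(kz)=z^2-1.
$$
It lies in $(0,1)$ and is continuous in $z$.

It is convenient to use the coordinates $a=\log p$ and $b=\log s$.

**Lemma 4** *Uniformly for $(\beta,z)$ in compact subsets of $(0,1)\times(0,\infty)$, we have $t_\theta\asymp p/L$, $r_\theta(t_\theta)\asymp p$, and*
$$
\frac{\partial\log t_\theta}{\partial a}=1+o(1),\qquad
\frac{\partial\log t_\theta}{\partial b}=(1+o(1))\Big(z^2-1+O\Big(\frac{\log L}L\Big)\Big).\tag{4.7}
$$
*For two such models with $1<t_\theta/t_{\theta'}\le2$,*
$$
\rho(\theta,\theta')\asymp\frac{\log^2(t_\theta/t_{\theta'})}{\log m}.\tag{4.8}
$$

**Proof.** We have $t_\theta=Q(c)$, where $\Lambda(c)=f\delta$, that is,
$$
c^2(1-s^{-2})=2\log(sf\delta).
$$
Thus $c^2=L+O(\log L)$ and $c^2/s^2=z^2+O((\log L)/L)$. It follows that
$$
t_\theta=\frac{2\phi(c)}{\lambda(c)}=\frac{2\phi(c/s)}{sf\delta\lambda(c)}\asymp\frac pL,\qquad r_\theta(t_\theta)=p(B(z)+o(1)).
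$$
Differentiating the equation for $c$ gives
$$
\mathrm d\log t_\theta=\frac{\lambda(c)}{c(1-s^{-2})}\Big[\frac{\mathrm da}{1-p}+\Big(\frac{c^2}{s^2}-1\Big)\mathrm db\Big],
$$
which proves (4.7).

For $t=Q(x)$ we have $r_\theta'(t)=\delta(1-p)(1-\Lambda(x)/\Lambda(c))$. The derivative of $\log\Lambda(x)$ with respect to $\log t$ is $-(1-s^{-2})x/\lambda(x)$. It tends to $-1$ uniformly for $t/t_\theta\in[1/2,2]$. On this range, integration yields $\ell_\theta(t)\asymp\log^2(t/t_\theta)/L$.

Put $t^\circ=\sqrt{t_\theta t_{\theta'}}$. The choice $t=t'=t^\circ$ gives the upper bound in (4.8). Conversely, if $t\le t'$, then $t\le t^\circ$ or $t'\ge t^\circ$. By convexity, $\ell_\theta(t)\ge\ell_\theta(t^\circ)$ in the first case and $\ell_{\theta'}(t')\ge\ell_{\theta'}(t^\circ)$ in the second. □

**Theorem 2** *For the family $\Theta$ above, with $\gamma$ defined in (1.1),*
$$
M_{mon}=m^{-\gamma(\beta_1,z_0)+o(1)},\qquad M_{all}=m^{-(1-\beta_1)+o(1)}.
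$$

**Proof.** By Lemma 4 the last term of (3.4) is smaller than every power of $1/m$. We will use the representation
$$
F_\theta(Q(x))=Q(x)+S_\theta(x),\qquad S_\theta(x)=p\big(Q(x/s)-Q(x)\big),
$$
and the identity $\partial\log Q(x/s)/\partial b=J(x/s)$.

*Lower bound for $z_0>1$.* Let $\theta$ correspond to a fixed interior point $(\beta,z)$ of the rectangle, and fix $\kappa\in(k(z),1)$. Put
$$
x_0=\kappa\sqrt L,\qquad g=(1-2\beta+\beta\kappa^2)_+,\qquad h=m^{-g/2}/\log^2m.
$$
Obtain $\theta'$ by increasing $b$ by $h$ while keeping $pQ(x_0/s)$ constant. Along this path $\mathrm da/\mathrm db=-J(\kappa z)+o(1)$. Hence $0\le p-p'\le Khp$, and $\theta'\in\Theta$ for large $m$. By (4.7),
$$
\log(t_\theta/t_{\theta'})=h\big(J(\kappa z)-z^2+1+o(1)\big)\asymp h.\tag{4.9}
$$

We now bound $d(\theta,\theta')$. The ratio $Q(x/s')/Q(x/s)$ increases in $x$, because $J$ is increasing. For $x\ge x_0$ we therefore have $pQ(x/s)\le p'Q(x/s')$. Together with $p'\le p$, this gives $S_\theta(x)\le S_{\theta'}(x)$, so these $x$ do not contribute to $d$.

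For $x<x_0$ put $y=F_\theta(Q(x))$ and $y'=F_{\theta'}(Q(x))$. Then
$$
y-y'\le(p-p')B(x),\qquad y\ge Q(x_0),\qquad1-y'\ge B(x)/2.
$$
Whenever $y>y'$,
$$
A(y)-A(y')\le\frac\pi2\sin(A(y)-A(y'))\le\frac\pi2\,\frac{y-y'}{\sqrt{y(1-y')}}.
$$
Since $Q(x_0)\asymp p^{\kappa^2}/\sqrt L$, we conclude that
$$
m\,d(\theta,\theta')^2\le Kh^2mp^{2-\kappa^2}\sqrt L\le K(\log m)^{-7/2}.
$$
Thus the pair enters the lower bound of Theorem 1. By (4.8) and (4.9), $M_{mon}\ge m^{-g+o(1)}$. Now let $\kappa\downarrow k(z)$ and $(\beta,z)\to(\beta_1,z_0)$.

*Lower bound for $z_0\le1$.* Let $\theta'$ correspond to $(\beta,z_0)$ with $\beta\in(\beta_0,\beta_1)$. Obtain $\theta$ by decreasing $b$ by $h=1/\log^2m$ while keeping $p(1-1/s)$ constant. Along this path $\mathrm da/\mathrm db=-1/(s-1)$. The parameter $z$ of $\theta$ equals $z_0(1+h+o(h))$, so $\theta\in\Theta$ for large $m$.

The quantity $S_\theta(x)$ is $2xp(1-1/s)$ times the average of $\phi$ over $[x/s,x]$. This average increases with $s$, so $d(\theta,\theta')=0$. By (4.7), the derivative of $\log t_\theta$ with respect to $b$ along the path lies between $-K$ and $-K^{-1}L^{-1/2}$. Theorem 1 and (4.8) give $M_{mon}\ge m^{-o(1)}$.

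*Upper bound for monotone rules.* Rejecting nothing has bounded relative excess risk, which settles the case $\gamma(\beta_1,z_0)=0$. Otherwise choose $\kappa\in(0,k(z_0))$ with $g=1-2\beta_1+\beta_1\kappa^2>0$, and put $h=m^{-g/2}\log m$.

Consider any pair with $d(\theta,\theta')\le\epsilon=2(\log m)/\sqrt m$ and $t_\theta>t_{\theta'}$. All the following estimates are uniform over such pairs. Lemma 4 gives $p'\le Kp$. Let $x$ be either $\kappa\sqrt L$ or $\sqrt L$, where $L$ belongs to $\theta$. The bound on $d$ implies $\sqrt{F_\theta}\le\sqrt{F_{\theta'}}+\epsilon$. Also $F_\theta(Q(x))\le2p^{\kappa^2}$, since $Q(x)\le e^{-x^2/2}$. Therefore
$$
S_\theta(x)-S_{\theta'}(x)\le2\epsilon\sqrt{2p^{\kappa^2}}\le Khp.
$$
As $S_\theta(x)\asymp p$ and $S_{\theta'}(x)\le p'$, we obtain $p'\asymp p$ and
$$
\log S_\theta(x)-\log S_{\theta'}(x)\le Kh.\tag{4.10}
$$

Join $\theta'$ to $\theta$ by a segment in the coordinates $(a,b)$, with increments $\Delta a$ and $\Delta b$. Along the segment $L$ changes by a factor $1+o(1)$, and $z$ stays within $o(1)$ of $[z_0,z_1]$. For both values of $x$,
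$$
\frac{\partial\log S(x)}{\partial a}=1,\qquad\frac{\partial\log S(x)}{\partial b}=J(x/s)+o(1).
$$
Denote averages over the segment by $\langle\cdot\rangle$. Then (4.10) becomes
$$
\Delta a+J_\kappa\Delta b\le Kh,\qquad\Delta a+J_1\Delta b\le Kh,\tag{4.11}
$$
where $J_\kappa=\langle J(\kappa z)\rangle+o(1)$ and $J_1=\langle J(z)\rangle+o(1)$. In the same way (4.7) gives
$$
\log(t_\theta/t_{\theta'})=(1+o(1))(\Delta a+J_*\Delta b),\qquad J_*=\langle z^2-1\rangle+o(1).
$$

The function $\kappa\lambda(\kappa z)-z+1/z$ decreases in $z$ and is negative at $z_0$. Hence $J(\kappa z)\le z^2-1-K^{-1}$ along the segment. Since also $J(z)>z^2$, we have $J_\kappa<J_*<J_1$ for large $m$. Thus $\Delta a+J_*\Delta b$ is a convex combination of the two left sides in (4.11), and
$$
0<\log(t_\theta/t_{\theta'})\le Kh.
$$
By (4.8), $\omega(\epsilon)\le Kh^2=m^{-g+o(1)}$. Apply Theorem 1 and let $\kappa\uparrow k(z_0)$.

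*Unrestricted rules.* Repeat the last argument for $\omega_2$, with $h=m^{-(1-\beta_1)/2}\log m$ and with $x=\sqrt L$ and $x=2\sqrt L$. At these points both $F_\theta(Q(x))$ and $F_{\theta'}(Q(x))$ are at most $Kp$. The two-sided constraint gives
$$
|\Delta a+J_1\Delta b|\le Kh,\qquad|\Delta a+J_2\Delta b|\le Kh,
$$
where $J_2=\langle J(2z)\rangle+o(1)$. Since $J_2-J_1\ge K^{-1}$, both increments are $O(h)$. Lemma 4 and Theorem 1 yield $M_{all}\le Kh^2$.

For the converse take an interior $\theta$, keep $s$ fixed and put $p'=pe^{-h}$, now with $h=(mp)^{-1/2}/\log m$. The squared Hellinger distance between $F_\theta$ and $F_{\theta'}$ is at most that between the Bernoulli laws with parameters $p$ and $p'$, which is $O(h^2p)$. So the samples can be made equal with probability $1-o(1)$. Remark 1 and Lemma 4 give $M_{all}\ge m^{-(1-\beta)+o(1)}$. Let $\beta\uparrow\beta_1$. □

**Remark 3.** The exponent has the following interpretation. The counts of observations above two high levels determine $p$ and $s$ accurately. But $\log t_\theta$ is recovered from their logarithms by extrapolation, which gives one count a negative weight. A monotone rule has to interpolate, and so it needs a count at the level $k(z)\sqrt L$ or lower. There the nulls outnumber the signals. When $\gamma>0$, the squared relative error of the estimated number of signals above this level is $m^{-\gamma+o(1)}$.

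**Remark 4.** Since $k(z)<1$, we always have $\gamma(\beta,z)<1-\beta$. For example, $\gamma(1/2,2)\approx0.29$, against $0.5$ for unrestricted rules. For $\beta<1/2$ the exponent jumps from 0 to $1-2\beta$ as $z$ passes 1.

## 5. Strong signals and the Benjamini–Hochberg procedure

When the range of magnitudes is wide, monotonicity affects the leading term of the risk. In this case BH is the best monotone rule, in a sense made precise below.

BH at level $\alpha\in(0,1)$ finds the largest $j$ for which at least $j$ p-values are at most $\alpha j/m$, and rejects these hypotheses. Let $N_i\ge1$ be its number of rejections after $P_i$ is replaced by zero. Then $N_i$ is at least the original number of rejections. As is well known, $H_{0i}$ is rejected exactly when $P_i\le\alpha N_i/m$. With $N=N_1$, Lemma 1 gives
$$
R(\theta)=m\delta_A\,E\,r_\theta(\alpha N/m).\tag{5.12}
$$

**Lemma 5** *Suppose that $F_\theta(\alpha t)\le\zeta t+q$ for all $t\in[0,1]$, where $0<\zeta<1$ and $q\ge0$. Then $EN\le K(1+mq)$, with $K$ depending only on $\zeta$.*

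**Proof.** If $N=j$, at least $j-1$ of the other p-values are at most $\alpha j/m$. Their number is binomial with mean at most $\zeta j+mq$. For $j\ge2(1+mq)/(1-\zeta)$ it must exceed its mean by at least $(1-\zeta)j/2$. Bernstein's inequality bounds the probability of this by $\exp(-(1-\zeta)^2j/10)$. Multiply by $j$ and sum. □

**Theorem 3** *In the model (2.2), assume (A), $p\to0$ and $\liminf mp>0$. Let $\bar u\ge u$ be any sequence, and put*
$$
\bar v=\bar uf^2\delta^2,\qquad\bar R=mp\delta_A\,B\Big(\sqrt{(\log\bar v)/u}\Big).
$$

*(a) Every monotone rule with $R(p,\bar u)=O(R_{opt}(p,\bar u))$ satisfies $R(p,u)\ge(1+o(1))\bar R$.*

*(b) BH at level $\alpha=1/(\delta\sqrt{\bar u})$ is asymptotically optimal at $(p,\bar u)$ and satisfies $R(p,u)=(1+o(1))\bar R$. The type I component of this last risk is $o(\bar R)$.*

*In particular, some monotone rule is asymptotically optimal at both magnitudes if and only if $\log(\bar u/u)=o(\log v)$.*

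**Proof.** The pair $(p,\bar u)$ satisfies (A), since $(\log\bar v)/\bar u\le(1+\log v)/u$.

(a) Let $t$ and $\bar t$ be the values of $m^{-1}\sum_iE\tau_i$ under $u$ and $\bar u$. The p-values are stochastically smaller under $\bar u$, so $t\le\bar t$. The assumed risk bound and (2.3) give
$$
\delta(1-p)\bar t\le Kp\sqrt{(\log\bar v)/\bar u},\qquad\text{so}\qquad t\le K\sqrt{(\log\bar v)/\bar v}.
$$
Hence $Q^{-1}(t)\ge(1+o(1))\sqrt{\log\bar v}$. By Lemma 1 and Jensen's inequality,
$$
R(p,u)\ge mp\delta_AB(Q^{-1}(t)/s).
$$
The function $B$ is increasing and concave with $B(0)=0$. A factor $1+o(1)$ in its argument therefore changes its value by a factor $1+o(1)$. This proves (a).

(b) Apply Lemma 5 with $\zeta=1/2$ and $q=p$. The type I component of (5.12) is at most $Kmp\delta_A/\sqrt{\bar u}=o(\bar R)$.

The type II component is at most $mp\delta_A$, which suffices if $(\log\bar v)/u\to\infty$. Passing to subsequences, we may assume that this ratio is bounded. Choose a constant $\eta>0$ with $Q(\sqrt{2(\log\bar v)/u})\ge4\eta$, and let $j=\lceil\eta mp\rceil$. Then
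$$
Q^{-1}(\alpha j/m)^2\le2\log\frac m{\alpha j}\le\log\bar v+O(1).
$$
So, for large $m$, each p-value is at most $\alpha j/m$ with probability at least $4\eta p$. Chernoff's bound gives $\Pr(N<j)\le e^{-\eta mp/4}$. Using $N\ge1$ on this event, we get
$$
E\Big[2\log\frac m{\alpha N}\Big]\le\log\bar v+O(1)+2|\log(mp)|e^{-\eta mp/4}=\log\bar v+O(1).
$$
The function $y\mapsto B(\sqrt y/s)$ is increasing and concave. By Jensen's inequality the type II component is at most $(1+o(1))\bar R$.

The case $u=\bar u$ proves optimality at $(p,\bar u)$, and (a) then supplies the matching lower bound at $(p,u)$. Finally, by (2.3) and (A), $\bar R/R_{opt}(p,u)\to1$ exactly when $\log\bar v/\log v\to1$. □

**Remark 5.** The optimality of BH at the magnitude to which it is tuned is the type of result established in [4] and [3]. Part (a) shows that no monotone rule avoids its loss at smaller magnitudes. If $p=m^{-\beta}$, $u=m^x$ and $\bar u=m^y$, with $0<\beta\le1$ and $0<x<y$, the unavoidable risk ratio is
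$$
\sqrt{\frac{2\beta+y}{2\beta+x}},
$$
which can be arbitrarily large.

A simple nonmonotone modification of BH avoids this loss.

**Corollary 1** *Assume (A), $u\le m^y$ for some constant $y$, and $m^{-\beta_1}\le p\le m^{-\beta_0}$ with $0<\beta_0\le\beta_1<1$. Then BH at the random level $\min\{1/2,\ 1/(\delta\max_j|X_j|)\}$ is asymptotically optimal.*

**Proof.** The event $\sqrt u\le\max_j|X_j|\le\sqrt u\log m$ fails with probability at most $e^{-mpQ(1)}+mQ((\log m)/2)$. This is smaller than every power of $1/m$, so the failure contributes $o(R_{opt})$. On the event, the false rejections are among those of BH with $\bar u=u$. The missed signals are among those of BH with $\bar u=u\log^2m$. In both cases $\log\bar v\sim\log v$, and Theorem 3(b) applies. □

## 6. Nonparametric alternatives

Let $\Theta$ now contain all models $(p,G)$ of Section 2 with $p_-\le p\le p_+$. We take $W(\theta)=p$, so the excess risk is measured as a fraction of $mp\delta_A$, the risk of rejecting nothing.

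**Theorem 4** *Assume that $p_-\le p_+\to0$ and $mp_-/\log^2m\to\infty$. Then*
$$
M_{mon}\to\frac14,\qquad M_{all}\to0.
$$
*For BH at any deterministic sequence of levels, $\liminf\sup_\Theta\mathcal E\ge1/2$.*

**Proof.** The last term of (3.4) tends to zero. Put $G_a(t)=\min\{1,t/a\}$.

*Lower bound.* Take $\theta=(p,G_a)$ with $a=p/(2\delta(1-p))$, and $\theta'=(p,G_{a'})$ with $a'<a/2$. Then $d(\theta,\theta')=0$, and
$$
\ell_\theta(t)=\frac{a-t}{2a}\quad(t\le a),\qquad\ell_{\theta'}(t)=\frac{t-a'}{2a}\quad(t\ge a').
$$
If $t\le t'$, then $t\le a/2$ or $t'\ge a/2$. So $\rho(\theta,\theta')\ge1/4-a'/(2a)$. Letting $a'\downarrow0$ gives $\omega(0)\ge1/4$.

*Upper bounds.* Let $d(\theta,\theta')\le\epsilon=2(\log m)/\sqrt m$ and $t_\theta>t_{\theta'}$. The gain $U_\theta=p-r_\theta$ is concave, vanishes at zero and is maximal at $t_\theta$. Put
$$
g=pG(t_\theta),\qquad y=\delta(1-p)t_\theta/g.
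$$
Since $U_\theta(t_\theta)=(1-y)g\ge0$, we have $0<y\le1$ and $t_\theta\le Kg$. The inequality $\sqrt{F_\theta}\le\sqrt{F_{\theta'}}+\epsilon$ at $t_\theta$ gives
$$
g\le p'+pt_\theta+2\epsilon\sqrt{t_\theta+p'}+\epsilon^2.
$$
As $\epsilon^2=o(p')$ and $p\to0$, it follows that $g\le(1+o(1))p'$, uniformly over the pairs.

Choose $t=t_\theta\min\{1,1/(4y)\}$ and $t'=\max\{t,t_{\theta'}\}$. By concavity,
$$
U_\theta(t_\theta)-U_\theta(t)\le\Big(1-\frac1{4y}\Big)_+(1-y)g\le\frac g4\le\frac p4.
$$
Thus $\ell_\theta(t)\le1/4$. Moreover,
$$
\ell_{\theta'}(t')\le\frac{\delta t}{p'}\le\frac g{4(1-p)p'}\le\frac14+o(1).
$$
Hence $\omega(\epsilon)\le1/4+o(1)$, and Theorem 1 gives $M_{mon}\to1/4$.

Suppose in addition that $d(\theta',\theta)\le\epsilon$. On $[0,t_\theta]$ both distribution functions are $O(p')$, so they differ by $O(\epsilon\sqrt{p'})=o(p')$. Since $U_\theta(t)=F_\theta(t)-(1+\delta)(1-p)t$ and $t_\theta=O(p')$, the gains also differ by $o(p')$ on this interval. The interval contains both maximizers, so $\ell_{\theta'}(t_\theta)=o(1)$. Therefore $\omega_2(\epsilon)\to0$ and $M_{all}\to0$.

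*The BH procedure.* Let $\alpha^\circ=1/(1+2\delta)$. If $\alpha\ge\alpha^\circ$, take $G=G_a$ with $a=\alpha^\circ/m$. Every signal is rejected, so the expected number of rejections is $mp+(1-p)\alpha EN$. This is at most $EN$, whence
$$
\frac{\alpha EN}m\ge\frac{\alpha^\circ p}{1-(1-p)\alpha^\circ}=(1+o(1))\frac p{2\delta}.
$$
Since $r_\theta(t_\theta)\le\delta a=o(p)$, (5.12) gives $\mathcal E\ge1/2-o(1)$.

If $\alpha<\alpha^\circ$, fix $\eta\in(0,1)$ and take $a=(1+\eta)p/(2\delta)$. Lemma 5 applies with $q=0$ and $\zeta=\alpha^\circ(1+2\delta/(1+\eta))<1$. So $EN=O(1)$, and the power is at most $EN/(ma)=o(1)$. Since $r_\theta(t_\theta)\le(1+\eta)p/2$, we get $\mathcal E\ge(1-\eta)/2-o(1)$. Let $\eta\downarrow0$. □

## 7. Discussion

We have characterized the minimax excess risk of monotone multiple testing rules and evaluated the price of monotonicity in three sparse settings. In each of them the oracle can become more conservative when the evidence becomes stronger, and a monotone rule cannot follow it. For strong normal signals this explains the dependence of the level on the magnitude in [4], and no change of critical values can remove it. For arbitrary concave alternatives, the monotone rule (3.6) asymptotically reduces the worst-case excess risk of BH by at least one half, but a fixed fraction remains.

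Our results assume independent tests and a known null distribution, and the applications assume a fixed ratio of losses. Theorem 2 identifies the exponents but not the logarithmic factors. The rule (3.6) depends on the family $\Theta$. It serves to show that the lower bounds are attained, and we make no claim about its performance for moderate $m$. Finally, we have required monotonicity of each individual decision. It would be interesting to find the analogue of Theorem 1 when only the number of rejections is required to be monotone.
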